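\documentclass{amsart}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}

\title[The transient law of fractional Erlang queues]{An Elementary Derivation of the Transient Law of Fractional Erlang Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ascione, Leonenko and Pirozzi expressed the transient state probabilities of an initially empty fractional $M/E_k/1$ queue as series of three-parameter Mittag-Leffler functions. We give a short, self-contained proof of these formulas and of their Laplace transforms, for all rates, any number of phases and any fractional index $\nu\in(0,1]$. All the coefficients are read from one finite identity between Laurent polynomials. The proof does not use the transient solution of the classical queue, complex analysis or Laplace inversion. We also include a direct proof of the fractional Kolmogorov forward equations.
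\end{abstract}

\maketitle

\section{Introduction}
In the Erlang queue $M/E_k/1$, customers arrive as a Poisson process and each of them needs $k$ exponential phases of service. Its fractional version is obtained by running it on the clock given by an independent inverse stable subordinator. The case $k=1$ is due to Cahoy, Polito and Phoha \cite{CPP}. The general case is due to Ascione, Leonenko and Pirozzi, whose main result gives all the state probabilities of the initially empty queue, together with their Laplace transforms \cite[Theorems 5.1 and 5.5]{ALP}.

Their proof starts from the transient solution of the classical queue (\cite{Luchak,GLW}). A full derivation of that solution, allowing multiple arrivals, can be read in \cite[Section 2]{PK1}. One takes the Laplace transform of the generating function, isolates a zero of its denominator by Rouch\'e's theorem, expands the powers of this zero in Lagrange series and inverts the transform. This gives the probability that the queue is empty, and the other probabilities follow by convolution with generalized Bessel functions. In \cite{ALP} these expressions are transformed again, the resulting double integrals are evaluated, and a second inversion produces the Mittag-Leffler functions. The later extensions \cite{PK1,PK2} are built in the same two stages.

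In this paper we replace both stages. We observe the queue after a fixed number of steps, so that its generating function is a polynomial, and we write one identity for this polynomial, Eq.~\eqref{eq:key}. Its negative powers give the probability of the empty state, by a telescoping sum, and its positive powers give the remaining states. The fractional clock only supplies the law of the number of steps.

The tools are classical. The reduction to discrete time is Jensen's uniformization \cite{Jensen}, and a fractional $M/M/1$ queue is treated as a discrete chain driven by a fractional Poisson process in \cite{BGS}. Markovian batch queues were solved by counting lattice paths in \cite{GS,KM}. Our recursion is the usual one for reflected walks, commonly solved by the kernel method (see \cite{BW}), and Eq.~\eqref{eq:key} is the discrete counterpart of \cite[Eq.~(2.24)]{PK1}. The formula for the empty state in discrete time is a form of the ballot theorem \cite{Takacs}. We prove it from the fact that $xg'(x)$ has no constant term, a device borrowed from the residue proof of Lagrange inversion (see \cite{Gessel}). The simplification comes from applying this device directly to Eq.~\eqref{eq:key}, so that there is no root to locate and no constrained path to count.

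In Section \ref{sec2} we describe the classical queue and prove the polynomial identity and its consequences.

In Section \ref{sec3} we define the fractional queue and compute the averages of the clock that we need. We also deduce the forward equations and the uniqueness of their solution \cite[Theorem 3.1 and Corollary 3.2]{ALP}, although these are not used afterwards.

Finally, in Section \ref{sec4} we prove the main result, Theorem \ref{thm:main}.

\section{Erlang Queues}\label{sec2}
Fix $\lambda,\mu>0$ and an integer $k\ge1$, and put $\theta=\lambda+k\mu$. Customers arrive at rate $\lambda$, each phase of service is completed at rate $k\mu$, and the system is empty at time $0$. The state $Q(t)$ is $(0,0)$ when the system is empty. Otherwise it belongs to
\[
\cS^*=\{(n,s):\ n\ge1,\ 1\le s\le k\},
\]
where $n$ counts the customers and $s$ the unfinished phases of the one in service. The total number $Y(t)$ of unfinished phases is $0$ in the first case and $k(n-1)+s$ in the second, so it determines $Q(t)$. It increases by $k$ at rate $\lambda$ and, when positive, decreases by $1$ at rate $k\mu$.

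Let $\xi_1,\xi_2,\dots$ be independent, equal to $k$ with probability $\lambda/\theta$ and to $-1$ with probability $k\mu/\theta$. Define
\[
X_0=0,\qquad X_{i+1}=\max\{X_i+\xi_{i+1},0\}.
\]
This chain, moved at the jumps of an independent Poisson process of rate $\theta$, has the same transition rates as $Y$. Let us set
\[
F_i(x)=\theta^i\,\E[x^{X_i}],\qquad \varphi(x)=\lambda x^k+k\mu x^{-1},
\]
and write $[x^\ell]f$ for the coefficient of $x^\ell$ in $f$. Then $F_i$ is a polynomial and
\begin{equation}\label{eq:unif}
\bP(Y(y)=\ell)=\sum_{i\ge0}e^{-\theta y}\frac{y^i}{i!}\,[x^\ell]F_i,\qquad y\ge0.
\end{equation}
Each step multiplies $F_i$ by $\varphi$, except that a downward step from $0$ contributes $1$ instead of $x^{-1}$. Hence $F_{i+1}=\varphi F_i+k\mu(1-x^{-1})F_i(0)$. Iterating from $F_0=1$ we get
\begin{equation}\label{eq:key}
F_i=\varphi^i+k\mu\sum_{d=0}^{i-1}F_d(0)\,(1-x^{-1})\,\varphi^{i-1-d}.
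\end{equation}

We now identify the quantities on the right-hand side. For $m\ge1$, $r,j\ge0$ and $(n,s)\in\cS^*$, consider the constants of \cite{ALP}:
\begin{equation}\label{eq:const}
\begin{aligned}
\delta^0_{m,r}&=m+r(k+1), &
C^0_{m,r}&=\frac{m}{\delta^0_{m,r}}\binom{\delta^0_{m,r}}{r}\lambda^r(k\mu)^{m+rk-1},\\
a^{n,s}_j&=n-s+(j+1)(k+1), &
A^{n,s}_j&=\binom{a^{n,s}_j-1}{n+j}\lambda^{n+j}(k\mu)^{k(j+1)-s}.
\end{aligned}
\end{equation}

\begin{lem}\label{lem:coef}
For any $i\ge0$ and $(n,s)\in\cS^*$,
\[
[x^{k(n-1)+s}]\varphi^i=\sum_{j:\ a^{n,s}_j=i+1}A^{n,s}_j,
\qquad
F_i(0)=\sum_{m,r:\ \delta^0_{m,r}=i+1}C^0_{m,r}.
\]
\end{lem}
\begin{proof}
By the binomial theorem,
\begin{equation}\label{eq:binom}
\varphi^i=\sum_{u+w=i}\binom{i}{u}\lambda^u(k\mu)^w x^{ku-w}.
\end{equation}
The exponent equals $k(n-1)+s$ exactly when $u=n+j$ and $w=k(j+1)-s$ for some $j\ge0$, and then $u+w=a^{n,s}_j-1$. This is the first formula.

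For a Laurent polynomial $f$, let $\Lambda(f)$ be the sum of the coefficients of the negative powers of $x$ in $-x\varphi'f$. We apply the linear map $\Lambda$ to Eq.~\eqref{eq:key}. Since $-x\varphi'=k\mu x^{-1}-k\lambda x^k$ and $F_i$ is a polynomial, $\Lambda(F_i)=k\mu F_i(0)$. Next, for $q\ge0$ put
\[
g_q=-x\varphi'\varphi^q=-\frac{x(\varphi^{q+1})'}{q+1},
\qquad\text{so that}\qquad
[x^{-m}]g_q=\frac{m}{q+1}[x^{-m}]\varphi^{q+1}
\]
for every integer $m$. In particular $g_q$ has no constant term, and therefore
\[
\Lambda\big((1-x^{-1})\varphi^q\big)=\sum_{\ell<0}\big([x^\ell]g_q-[x^{\ell+1}]g_q\big)=-[x^0]g_q=0.
\]
Thus $\Lambda$ annihilates the whole sum in Eq.~\eqref{eq:key}, and we are left with
\[
k\mu F_i(0)=\Lambda(\varphi^i)=\sum_{m\ge1}\frac{m}{i+1}[x^{-m}]\varphi^{i+1}.
\]
In the expansion \eqref{eq:binom} of $\varphi^{i+1}$, the power $x^{-m}$ comes from $u=r$ and $w=m+rk$ with $\delta^0_{m,r}=i+1$. Dividing by $k\mu$ gives the second formula.
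\end{proof}

\section{Fractional Erlang Queues}\label{sec3}
Let $\nu\in(0,1]$ and let $\sigma_\nu$ be a subordinator, independent of $Q$, with $\E[e^{-v\sigma_\nu(y)}]=e^{-yv^\nu}$ for $v>0$. Its inverse is $L_\nu(t)=\inf\{y\ge0:\sigma_\nu(y)>t\}$; in particular $L_1(t)=t$. The fractional Erlang queue is $Q^\nu(t)=Q(L_\nu(t))$, and its state probabilities are
\[
p_0^\nu(t)=\bP(Q^\nu(t)=(0,0)),\qquad p^\nu_{n,s}(t)=\bP(Q^\nu(t)=(n,s)),\quad (n,s)\in\cS^*.
\]
They will be expressed through the three-parameter Mittag-Leffler function
\[
E^{a}_{\nu,\gamma}(z)=\sum_{j\ge0}\frac{\Gamma(a+j)\,z^j}{j!\,\Gamma(a)\,\Gamma(\nu j+\gamma)},
\]
which always appears in the combination
\begin{equation}\label{eq:h}
h_a(t)=t^{\nu(a-1)}E^{a}_{\nu,\nu(a-1)+1}(-\theta t^\nu),\qquad a=1,2,\dots
\end{equation}
The next lemma is known (see \cite{Bingham} for the moments, and \cite{BO,MNV} for the fractional Poisson probabilities $\theta^ih_{i+1}$). We prove it to keep the paper self-contained.

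\begin{lem}\label{lem:clock}
For $t\ge0$, $v>0$ and any integer $i\ge0$,
\begin{gather}
\E[L_\nu(t)^i]=\frac{i!\,t^{\nu i}}{\Gamma(\nu i+1)},\label{eq:mom}\\
\E\Big[e^{-\theta L_\nu(t)}\frac{L_\nu(t)^i}{i!}\Big]=h_{i+1}(t),\label{eq:weight}\\
\int_0^{\infty}e^{-vt}h_{i+1}(t)\,dt=\frac{v^{\nu-1}}{(\theta+v^\nu)^{i+1}}.\label{eq:hLT}
\end{gather}
\end{lem}
\begin{proof}
Almost surely $\sigma_\nu$ does not jump at a given $y>0$, so $\bP(L_\nu(t)\ge y)=\bP(\sigma_\nu(y)\le t)$. If $T$ is an independent exponential variable of rate $v$, it follows that $\bP(L_\nu(T)\ge y)=\E[e^{-v\sigma_\nu(y)}]=e^{-yv^\nu}$. Hence $L_\nu(T)$ is exponential of rate $v^\nu$, that is, for Borel $f\ge0$,
\begin{equation}\label{eq:exp}
\int_0^\infty e^{-vt}\,\E[f(L_\nu(t))]\,dt=v^{\nu-1}\int_0^\infty e^{-yv^\nu}f(y)\,dy.
\end{equation}
Moreover $\sigma_\nu(y)$ has the law of $y^{1/\nu}\sigma_\nu(1)$, so $L_\nu(t)$ has the law of $t^\nu L_\nu(1)$. With $f(y)=y^i$ and $v=1$, Eq.~\eqref{eq:exp} becomes $\Gamma(\nu i+1)\E[L_\nu(1)^i]=i!$, which proves \eqref{eq:mom}.

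By \eqref{eq:mom}, all the exponential moments of $L_\nu(t)$ are finite. We may therefore expand the exponential on the left of \eqref{eq:weight} and average term by term, obtaining
\[
\sum_{j\ge0}\frac{(-\theta)^j}{i!\,j!}\,\frac{(i+j)!\,t^{\nu(i+j)}}{\Gamma(\nu(i+j)+1)}=h_{i+1}(t).
\]
Finally, \eqref{eq:hLT} is Eq.~\eqref{eq:exp} with $f(y)=e^{-\theta y}y^i/i!$.
\end{proof}

This is all that Section \ref{sec4} requires. Before going there, let us show that \eqref{eq:mom} also yields the forward equations. The argument is the bounded-generator case of the subordination principle of \cite{BM}, and we claim no novelty for it. For $\alpha>0$ let
\[
\cI^\alpha f(t)=\frac1{\Gamma(\alpha)}\int_0^t(t-\tau)^{\alpha-1}f(\tau)\,d\tau,
\]
and let $\cI^0$ be the identity. The Caputo derivative of a locally absolutely continuous function $f$ on $[0,\infty)$ is $D^\nu_tf=\cI^{1-\nu}f'$. To treat all the phases together, we agree from now on that \emph{the pair $(n,k+1)$ stands for $(n+1,1)$}. We also put $p^\nu_{0,k}=p^\nu_0$ and $p^\nu_{0,s}=0$ for $1\le s<k$.

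\begin{thm}\label{thm:forward}
For $t>0$ and $(n,s)\in\cS^*$, the state probabilities of the initially empty queue satisfy
\begin{equation}\label{eq:forward}
\begin{cases}
D_t^\nu p_0^\nu=-\lambda p_0^\nu+k\mu\,p^\nu_{1,1},\\
D_t^\nu p^\nu_{n,s}=-(\lambda+k\mu)p^\nu_{n,s}+k\mu\,p^\nu_{n,s+1}+\lambda p^\nu_{n-1,s},\\
p_0^\nu(0)=1,\qquad p^\nu_{n,s}(0)=0.
\end{cases}
\end{equation}
\end{thm}
\begin{proof}
On bounded sequences $(f_\ell)_{\ell\ge0}$, extended by zero to negative indices, define
\[
(Gf)_0=-\lambda f_0+k\mu f_1,\qquad (Gf)_\ell=-\theta f_\ell+k\mu f_{\ell+1}+\lambda f_{\ell-k}\quad(\ell\ge1).
\]
Then $\|G\|\le2\theta$ for the supremum norm. If $\mathbf P(t)$ is the law of $Y(L_\nu(t))$ and $\mathbf e=(1,0,0,\dots)$, the system \eqref{eq:forward} reads $D^\nu_t\mathbf P=G\mathbf P$, $\mathbf P(0)=\mathbf e$.

The operator $I+G/\theta$ sends the law of $X_i$ to that of $X_{i+1}$. By Eq.~\eqref{eq:unif}, the law of $Y(y)$ is thus $e^{yG}\mathbf e$. Putting $y=L_\nu(t)$ and averaging with \eqref{eq:mom}, we get
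\[
\mathbf P(t)=\sum_{i\ge0}\frac{t^{\nu i}}{\Gamma(\nu i+1)}\,G^i\mathbf e.
\]
The derivative $D^\nu_t$ annihilates constants and, by the Beta integral, sends $t^{\nu i}/\Gamma(\nu i+1)$ to $t^{\nu(i-1)}/\Gamma(\nu(i-1)+1)$ for $i\ge1$. Hence $D^\nu_t\mathbf P=G\mathbf P$. Both termwise operations are justified by Fubini's theorem, since the functions $t^{\nu i}$ are nonnegative and nondecreasing and $\sum_i(2\theta t^\nu)^i/\Gamma(\nu i+1)<\infty$. For the same reason the coordinates of $\mathbf P$ are locally absolutely continuous.
\end{proof}

\begin{cor}
The system \eqref{eq:forward} has only one solution whose coordinates are locally absolutely continuous and uniformly bounded on each compact time interval.
\end{cor}
\begin{proof}
Since $\cI^\nu D^\nu_tf=f-f(0)$, the difference of two solutions satisfies $f=\cI^\nu Gf$. If $\|f\|_\infty\le M$ on $[0,t_1]$, induction gives $\|f(t)\|_\infty\le M(2\theta t^\nu)^i/\Gamma(\nu i+1)$ on $[0,t_1]$ for every $i$. Letting $i\to\infty$ we get $f=0$.
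\end{proof}

The boundedness condition holds for every continuous map into $l^2$, the space considered in \cite{ALP}.

\section{Transient state probabilities}\label{sec4}
We can now prove the formulas of \cite[Theorems 5.1 and 5.5]{ALP}. In the sums below, $m$ runs over the positive integers and $j,r$ over the nonnegative integers. As agreed, $(n,s+1)$ means $(n+1,1)$ when $s=k$.

\begin{thm}\label{thm:main}
Let $\lambda,\mu>0$, $k\ge1$ and $\nu\in(0,1]$, and let the fractional $M/E_k/1$ queue start empty. With the notation of \eqref{eq:const} and \eqref{eq:h}, for any $t\ge0$ and $(n,s)\in\cS^*$,
\begin{equation}\label{eq:p0}
p_0^\nu(t)=\sum_{m,r}C^0_{m,r}\,h_{\delta^0_{m,r}}(t)
\end{equation}
and
\begin{equation}\label{eq:pns}
\begin{split}
p^\nu_{n,s}(t)=\sum_jA^{n,s}_j\,h_{a^{n,s}_j}(t)
&+k\mu\sum_{j,m,r}C^0_{m,r}A^{n,s}_j\,h_{\delta^0_{m,r}+a^{n,s}_j}(t)\\
&-k\mu\sum_{j,m,r}C^0_{m,r}A^{n,s+1}_j\,h_{\delta^0_{m,r}+a^{n,s+1}_j}(t).
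\end{split}
\end{equation}
For $v>0$, the Laplace transforms of $p^\nu_0$ and $p^\nu_{n,s}$ are given by the same series with each $h_a(t)$ replaced by
\[
\frac{v^{\nu-1}}{(\lambda+k\mu+v^\nu)^{a}}.
\]
All these series converge absolutely.
\end{thm}
\begin{proof}
Put $y=L_\nu(t)$ in Eq.~\eqref{eq:unif} and average. By independence and \eqref{eq:weight},
\[
\bP(Y(L_\nu(t))=\ell)=\sum_{i\ge0}h_{i+1}(t)\,[x^\ell]F_i.
\]
For $\ell=0$, Lemma \ref{lem:coef} turns this into \eqref{eq:p0}. For $\ell=k(n-1)+s$, inserting Eq.~\eqref{eq:key} and writing $q=i-1-d$, we get
\[
p^\nu_{n,s}(t)=\sum_{i\ge0}h_{i+1}(t)[x^\ell]\varphi^i
+k\mu\sum_{d,q\ge0}h_{d+q+2}(t)\,F_d(0)\big([x^\ell]\varphi^q-[x^{\ell+1}]\varphi^q\big).
\]
The level $\ell+1$ corresponds to the state $(n,s+1)$. Lemma \ref{lem:coef} now gives \eqref{eq:pns}, with $d+1=\delta^0_{m,r}$ and with $q+1$ equal to $a_j^{n,s}$ or $a_j^{n,s+1}$.

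It remains to justify the splitting into three series and the passage to Laplace transforms. Each series has nonnegative terms. Since $F_d(0)\le\theta^d$, $k\mu\le\theta$ and every coefficient of $\varphi^q$ is at most $\varphi(1)^q=\theta^q$, the total coefficient of $h_{i+1}$ in each series is at most $(i+1)\theta^i$. By \eqref{eq:weight} and \eqref{eq:mom}, each series is then bounded by
\[
\sum_{i\ge0}(i+1)\theta^ih_{i+1}(t)=1+\theta\,\E[L_\nu(t)]=1+\frac{\theta t^\nu}{\Gamma(\nu+1)}.
\]
This bound is finite and has a finite Laplace transform for every $v>0$. Hence the series converge absolutely and can be transformed term by term with \eqref{eq:hLT}.
\end{proof}

\begin{rmk}
In \cite{ALP} the products $k\mu C^0_{m,r}A^{n,s}_j$ and $k\mu C^0_{m,r}A^{n,s+1}_j$ are called $B^{n,s}_{j,m,r}$ and $C^{n,s}_{j,m,r}$, and the corresponding indices of $h$ are called $b^{n,s}_{j,m,r}$ and $c^{n,s}_{j,m,r}$. Each $h_a(t)$ is written there as $t^{\gamma-1}E^a_{\nu,\gamma}(-(\lambda+k\mu)t^\nu)$ with $\gamma=\nu(a-1)+1$, and the numerator $v^{\nu-1}$ as $v^{\nu a-\gamma}$. The formulas therefore agree term by term.
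\end{rmk}

\begin{rmk}
For $\nu=1$ we have $h_a(t)=t^{a-1}e^{-\theta t}/(a-1)!$, so $h_{a+b}$ is the convolution $h_a*h_b$. With $w_{n,s}=\sum_jA^{n,s}_jh_{a^{n,s}_j}$, Eq.~\eqref{eq:pns} becomes
\[
p^1_{n,s}=w_{n,s}+k\mu\,p^1_0*(w_{n,s}-w_{n,s+1}).
\]
Together with \eqref{eq:p0}, this is the classical solution of \cite{Luchak,GLW} in the form \cite[Eqs.~(5)--(7)]{ALP}. The starting point of the earlier proof is thus recovered as a special case.
\end{rmk}

\end{document}
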